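# The Warm-Started DC Algorithm Can Cycle on Nonconvexly Regularized Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The difference-of-convex (DC) algorithm of Zhang and Yamada globally minimizes a nonconvexly regularized convex (NRC) model when its two subproblems are solved exactly. Convergence of its recommended implementation, with warm-started inner loops and a relative stopping test, was left open. We study this implementation for quadratic data fidelity, quadratic smoothing and proximal gradient inner loops. Let $\rho$ be the fraction of the curvature of the data fidelity that the regularizer may cancel.

For every $\rho\in(0,1)$ and all admissible step sizes, we construct a generalized minimax concave model on which the algorithm cycles, with inner tolerances that are arbitrarily small but vary periodically. For step sizes at most the reciprocal Lipschitz constants, the shortest cycle over all models and all inner iteration counts has length $\exp(\Theta(1/\sqrt\rho))$ as $\rho\to0$. A sufficiently small constant relative tolerance also produces a cycle, on a model with $\rho$ close to one. In contrast, a constant absolute tolerance in a suitable norm gives convergence if $\rho<1/2$ and the step sizes are below the reciprocal Lipschitz constants.

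**Index Terms**—nonconvexly regularized convex models, DC programming, warm start, stopping criteria, lower bounds

## I. Introduction

Convexity-preserving regularizers reduce the bias of convex penalties while keeping the whole cost function convex [1], [2]. Zhang and Yamada [3] unified these regularizers and proposed a DC algorithm for the resulting NRC models. Each iteration solves two convex programs. The first evaluates the gradient of the subtracted function, and the second minimizes a convex majorant of the cost. If both are solved exactly, every limit point is a global minimizer [3, Thm. 2].

In practice each program is handled by an inner loop. The recommendation in [3, Remarks 1 and 2] is to start each loop at its previous output and to stop once the relative change is small. The authors report convergence in experiments and leave its proof open.

There is reason to expect a proof, at least for weak nonconvexity. The two loops interact only through the concave part of the regularizer, whose strength is measured by the parameter $\rho$ in (2) below. Without that part, the estimate follows a single convergent proximal gradient run, wherever the loops are cut.

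We show that this expectation fails, and we determine how long the failure takes to appear. All results concern quadratic data fidelity and smoothing, with proximal gradient (ISTA) inner loops. Step sizes are measured in units of the reciprocal Lipschitz constant. Our contributions are as follows.

1. For every $\rho\in(0,1)$ and all step sizes in $(0,2)$, we construct a generalized minimax concave (GMC) model on which the algorithm cycles. The inner loops obey the test of [3] with arbitrarily small, periodically varying tolerances. With other kernels, periodic inner iteration counts cause geometric divergence (Theorem 1).
2. For $\rho\le1/16$ the cycle has length at most $e^{37/\sqrt\rho}$. For step sizes in $(0,1]$, every cycle is longer than $e^{1/(48\sqrt\rho)-2}$, whatever the convex kernels, the dimension and the inner iteration counts (Theorem 2).
3. The test of [3] also fails with constant tolerances. It fails at the published parameter values (Example 2). For all step sizes in $(0,2)$ and all sufficiently small tolerances, it cycles on a model with $\rho$ close to one (Theorem 3).
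4. A constant absolute test in a suitable norm gives convergence when $\rho<1/2$ and the step sizes lie in $(0,1)$ (Theorem 4).

Section II introduces the setting and reviews earlier work. Section III constructs the cycles, and Section IV gives the matching lower bound. Section V treats constant tolerances, and Section VI concludes.

## II. Preliminaries

### A. The Model and the Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_E$ for the orthogonal projection onto a subspace $E$, and $\|w\|_P^2=\langle w,Pw\rangle$ for $P\succeq0$. Logarithms are natural.

Let the kernels $\psi_1,\psi_2$ be proper, lower semicontinuous and convex, and let $A,B\ne0$. We consider the NRC cost function

$$J(x)=\tfrac12\|y-Ax\|^2+\psi_1(x)-\inf_z\Big\{\psi_2(z)+\tfrac12\|B(\Xi x-z)\|^2\Big\}\tag{1}$$

under the overall-convexity condition

$$\Xi^\top B^\top B\,\Xi\preceq\rho A^\top A,\qquad 0<\rho\le1.\tag{2}$$

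The *GMC model* is the case $\psi_1=\psi_2=\lambda\|\cdot\|_1$, $\Xi=I$, $B=\sqrt\rho A$.

A *solution pair* $(x^*,z^*)$ is one for which $g^*=B^\top B(\Xi x^*-z^*)$ satisfies

$$g^*\in\partial\psi_2(z^*),\qquad \Xi^\top g^*-A^\top(Ax^*-y)\in\partial\psi_1(x^*).$$

By (2), $J$ is the supremum over $z$ of a convex-concave function, and these are its saddle point conditions. Hence $x^*$ minimizes $J$. We assume throughout that a solution pair exists.

> **Algorithm 1** (warm-started implementation of [3, Alg. 2]). Fix step sizes $\alpha,\beta\in(0,2)$, and set $\sigma=\alpha/\|B\|^2$ and $\tau=\beta/\|A\|^2$. Given $(x_0,z_0)$, repeat for $k=0,1,\dots$:
>
> **Step 1.** Starting from $z_k$, apply
> $$z\leftarrow\mathrm{Prox}_{\sigma\psi_2}\big(z-\sigma B^\top B(z-\Xi x_k)\big)$$
> $p_k\ge1$ times to obtain $z_{k+1}$. Set $u_k=\Xi^\top B^\top B(\Xi x_k-z_{k+1})$.
>
> **Step 2.** Starting from $x_k$, apply
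> $$x\leftarrow\mathrm{Prox}_{\tau\psi_1}\big(x-\tau(A^\top(Ax-y)-u_k)\big)$$
> $q_k\ge1$ times to obtain $x_{k+1}$.

We call $(p_k,q_k)_k$ the *schedule*. In [3], the loop of Step $i$ ends at the first inner step $w\to w^+$ with

$$\|w^+-w\|\le\epsilon_i(\|w\|+\delta_i).\tag{3}$$

We take $\epsilon_i,\delta_i>0$. A *cycle of length* $T$ is a run with $(x_T,z_T)=(x_0,z_0)$ in which some $(x_k,z_k)$ is not a solution pair.

Given a solution pair, we measure the error by

$$\mathcal E_k=\big[F_1(x_k)-F_1(x^*)\big]+\big[F_2(z_k)-F_2(z^*)\big],$$

where

$$F_1=\psi_1+\tfrac12\|y-A\cdot\|^2-\langle\Xi^\top g^*,\cdot\rangle,\qquad F_2=\psi_2+\tfrac12\|B(\Xi x^*-\cdot)\|^2$$

are the two subproblem objectives at that pair. The brackets are at least $\frac12\|A(x_k-x^*)\|^2$ and $\frac12\|B(z_k-z^*)\|^2$, respectively. Up to a constant, $F_1$ is the DC majorant of $J$ at $x^*$, so $J(x_k)-J(x^*)\le\mathcal E_k$.

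### B. Related Works

*1) Inexact DC algorithms:* Convergent inexact DC methods have been developed in [4], [5]. They add proximal terms to the subproblem and use other error tests, so they do not cover Algorithm 1 with (3).

*2) Warm-started inner loops:* Chen and Loris [6] proved convergence of a nested primal-dual method with a fixed number of warm-started inner steps. They also cautioned that tests on successive iterates may not guarantee outer convergence. For linear systems, Lanzkron, Rose and Szyld [7] obtained convergence for any number of inner steps under entrywise nonnegativity conditions on the splittings. Theorem 1 shows that a norm bound such as (2), however strong, cannot play that role for Algorithm 1. We know of no earlier published cycle, or bound on cycle lengths, for this algorithm.

*3) Techniques:* Our construction rests on the logarithmic growth of the norm of triangular truncation [8], which Oswald [9] used in a worst-case analysis of successive over-relaxation. Describing a run by its Gram matrix comes from performance estimation [10], and has been used to find cycles in [11]. Our lower bound uses Young's point-removal argument [12]. It also uses the interpretation of an ISTA step as a proximal step in a modified metric [13].

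## III. Cycles Under Arbitrarily Weak Nonconvexity

### A. The Main Result

**Theorem 1.** *Let $\rho\in(0,1)$, $\alpha,\beta\in(0,2)$ and $\epsilon,\delta_1,\delta_2>0$.*

1. *There are a GMC model with invertible $A$, a periodic schedule and an initial point for which Algorithm 1 cycles and $(x_k)$ does not converge. The schedule is generated by (3) with periodically varying tolerances $\epsilon_{1,k},\epsilon_{2,k}\in(0,\epsilon]$.*
2. *There are a model (1)–(2) whose kernels are indicator functions of subspaces, a schedule of some period $T$ and an initial point such that $\mathcal E_{jT}\ge(16/9)^j\mathcal E_0>0$ for every $j\ge0$.*

*If $\rho\le1/16$, the cycle length in 1) and the period in 2) can be taken to be at most $e^{37/\sqrt\rho}$.*

*Proof:* See Appendix C.

In these models $J$ is strongly convex and $B$ is invertible. The assumptions of [3, Thm. 2] therefore hold, and the exact algorithm converges.

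### B. Amplifying Sweeps

When the curvatures of a subproblem are widely separated, an inner loop almost solves it in the fast directions and hardly moves in the slow ones. The iteration count thus selects one member of a chain of subspaces. We first describe this limiting situation.

Fix $\gamma>0$. For $w=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^m$ and symmetric $H$, define

$$Q(w)=\|\xi\|^2+2\gamma\langle\xi,\zeta\rangle-\|\zeta\|^2,$$

$$\mathsf X(H)w=\big(\xi-H(\xi+\gamma\zeta),\,\zeta\big),\qquad \mathsf Z(H)w=\big(\xi,\,\zeta-H(\zeta-\gamma\xi)\big).$$

Thus $\mathsf X(P_E)$ minimizes $Q$ over $\xi+E$, and $\mathsf Z(P_F)$ maximizes it over $\zeta+F$.

**Definition 1.** A *sweep of length* $d$ in $\mathbb R^m$ consists of subspaces $E_1\subseteq\dots\subseteq E_{d+1}$ and $F_1\supseteq\dots\supseteq F_d$, and a point $w_0=(\xi_0,\gamma\xi_0)$. Its matrix is

$$N_\infty=\mathsf X(P_{E_{d+1}})\mathsf Z(P_{F_d})\cdots\mathsf Z(P_{F_1})\mathsf X(P_{E_1})\mathsf Z(I).$$

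It is *amplifying* if $\frac43Q(w_0)+Q(N_\infty w_0)<0$.

**Example 1.** Take $\gamma=1$, $\xi_0=(2,-1)$, $E_1=\mathrm{span}(1,0)$, $F_1=\mathrm{span}(1,1)$ and $E_2=\mathbb R^2$. The successive updates give $\xi=(-2,-1)$, then $\zeta=(0,-3)$, then $\xi=(0,3)$. Hence $Q(w_0)=10$ and $Q(N_\infty w_0)=-18$, so the sweep is amplifying.

During a sweep, ever fewer directions of $\zeta$ are refreshed while ever more directions of $\xi$ move. As a result, $\zeta$ records a triangular part of the coupling. Triangular truncation can gain a factor of order $\log d$, which compensates for a small $\gamma$.

**Lemma 1.** *Let $0<\gamma\le1/4$ and $d=\lceil e^{18/\gamma}\rceil$. There is a sweep of length $d$ in $\mathbb R^{2d+1}$ with $\|w_0\|^2\le d$ and*

$$\tfrac43Q(w_0)+Q(N_\infty w_0)\le-d/8.$$

*Proof:* See Appendix B.

The next lemma turns a sweep into an exact cycle. Let $N_R$ be obtained from $N_\infty$ by replacing each $P_{E_t}$ with $(1-\rho^R)P_{E_t}$.

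**Lemma 2.** *Let the parameters be as in Theorem 1, and let $0<\gamma<\sqrt{\rho/(1-\rho)}$. Suppose that a sweep of length $d$ in $\mathbb R^m$ satisfies $\frac43Q(w_0)+Q(N_Rw_0)<0$ for an integer $R\ge1$. Then statements 1) and 2) of Theorem 1 hold with $2m+1$ unknowns, and with cycle length and period at most $4R(d+1)$.*

*Proof:* See Appendix C.

Example 1 remains amplifying for $\gamma$ slightly below one. Hence five unknowns suffice for every $\rho\in[1/2,1)$, including the value $\rho=1/2$ used in [3].

## IV. A Matching Lower Bound

The cycles above become very long as $\rho$ decreases. Nonlinear kernels, higher dimensions and other schedules cannot avoid this.

**Theorem 2.** *Let $\alpha,\beta\in(0,1]$, and let the integer $T\ge1$ satisfy*

$$(2+\log T)\sqrt\rho\le1/48.$$

*For every model (1)–(2) and every schedule, Algorithm 1 has no cycle of length $T$. Moreover, every run satisfies $\mathcal E_T\le7\mathcal E_0$.*

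*Proof:* See Appendix D.

**Corollary 1.** *Fix $\alpha,\beta\in(0,1]$ and $\rho\le1/16$. The length $T_{\min}$ of the shortest cycle, over all models (1)–(2) and all schedules, satisfies*

$$\frac1{48\sqrt\rho}-2<\log T_{\min}\le\frac{37}{\sqrt\rho}.$$

*The same bounds hold if only GMC models are allowed.*

*Proof:* Combine Theorems 1 and 2. ∎

The time range of the error bound in Theorem 2 is sharp in the same sense. Since $(16/9)^4>7$, the run in Theorem 1-2) violates that bound within $4e^{37/\sqrt\rho}$ iterations.

**Remark 1.** We have not optimized the constants, and Theorem 2 is informative only for $\rho$ below about $10^{-4}$. The models in Theorem 1 are very ill-conditioned, and their inner loops can be very long. The cycle in 1) lies in a small neighborhood of the solution. These results limit what can be guaranteed, and they do not conflict with the experiments in [3].

## V. Constant Tolerances

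### A. The Relative Test

Theorem 1 lets the tolerances vary. We now keep them constant, exactly as in [3].

**Example 2** (the published parameters). Consider the scalar GMC model with $A=\lambda=1$, $y=10$ and $\rho=1/2$. Its only solution pair is $(10,8)$. As in [3, Sec. VI-B], take $\alpha=\beta=1.99$ and $x_0=z_0=0$. Then $(x_k)$ does not converge under (3), for any constant tolerances.

Suppose that it does. Each inner step contracts toward the solution of its subproblem with factor at most $0.99$. Hence $(z_k)$ converges too, and the limit is the solution pair. Eventually every loop stops after one step, and the error $(x_k-10,z_k-8)$ is multiplied at each iteration by

$$\begin{pmatrix}-1.97505&0.98505\\1.99&-0.99\end{pmatrix}.$$

This matrix has an eigenvalue below $-2$. Its discriminant is $88113215025\cdot10^{-10}$, and $296838^2<88113215025<296839^2$. Its eigenvalues are therefore irrational, so it has no rational eigenvector. The error is rational, so it can tend to zero only by being zero. However, induction shows that every iterate lies in $199\,\mathbb Z[1/10]$, which does not contain $10$. This is a contradiction.

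Example 2 relies on long steps. Shorter steps do not remove the problem over the class (1)–(2).

**Theorem 3.** *Let $\alpha,\beta\in(0,2)$, $0<\epsilon_1\le\beta/5$ and $\epsilon_2,\delta_1,\delta_2>0$. There are a model (1)–(2) with $x\in\mathbb R$ and $z\in\mathbb R^3$, for some $\rho<1$ close to one, and an initial point for which Algorithm 1 with test (3) cycles and $(x_k)$ does not converge.*

*Proof:* See Appendix E.

The mechanism is parametric resonance. Once per oscillation, $z$ passes near the origin, where the relative test becomes stricter. The extra inner steps restore the amplitude lost during the rest of the period.

### B. An Absolute Test

Define $P_1=\sigma^{-1}I-B^\top B$ and $P_2=\tau^{-1}I-A^\top A$. We end the loop of Step $i$ at the first inner step with

$$\|w^+-w\|_{P_i}\le\eta_i,\tag{4}$$

where $\eta_1,\eta_2>0$ are arbitrary constants.

**Theorem 4.** *Let $\rho<1/2$ and $\alpha,\beta\in(0,1)$. For every model (1)–(2) and every initial point, all inner loops of Algorithm 1 with test (4) terminate. All but finitely many consist of one step, and $(x_k,z_k)$ converges to a solution pair.*

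*Proof:* See Appendix F.

## VI. Conclusion

The convergence theorem for the exact DC algorithm does not extend to its recommended warm-started implementation. No positive bound on $\rho$ makes all schedules safe. For step sizes in $(0,1]$, weak nonconvexity postpones cycling for $\exp(\Theta(1/\sqrt\rho))$ outer iterations in the worst case.

Two questions remain open. We do not know whether the constant relative test converges when both $\rho$ and the step sizes are small. We also do not know whether the condition $\rho<1/2$ in Theorem 4 can be relaxed.

## Appendix A: Known Facts

The 2-variation of a sequence $(a_k)$ on an integer interval $[s,t]$ is the seminorm

$$V_{[s,t]}(a)=\max_{s\le k_0<\dots<k_N\le t}\Big(\sum_i\|a_{k_i}-a_{k_{i-1}}\|^2\Big)^{1/2}.$$

**Fact 1** (discrete form of Young's inequality [12]). *Let $\Lambda=2+\log T$ and $\Omega(s,t)=\Lambda V_{[s,t]}(a)V_{[s,t]}(b)$. For $0\le s\le u\le t\le T$, we have $\Omega(s,u)+\Omega(u,t)\le\Omega(s,t)$ and*

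$$\Big|\sum_{k=s+1}^t\langle a_k-a_u,b_k-b_{k-1}\rangle\Big|\le\Omega(s,t).$$

*Proof:* The first inequality follows from superadditivity of $V^2$ and Cauchy–Schwarz.

For the second, associate $\sum_i\langle a_{k_i}-a_u,b_{k_i}-b_{k_{i-1}}\rangle$ with each partition of $[s,t]$ into $N$ intervals. Deleting an interior point $k_i$ changes this sum by $\langle a_{k_{i+1}}-a_{k_i},b_{k_i}-b_{k_{i-1}}\rangle$. By Cauchy–Schwarz, some deletion costs at most $V(a)V(b)/(N-1)$. Delete points until one interval is left, where the sum is at most $V(a)V(b)$ in modulus. Finally, $1+\sum_{j<T}1/j\le\Lambda$. ∎

## Appendix B: Proof of Lemma 1

*1) An analytic function.* Put $\kappa=\gamma^2/900$ and

$$\ell(\omega)=10+\log\frac1{1-r\omega},\qquad \varphi(\omega)=\kappa\,\ell(\omega)^2=\sum_{j\ge0}c_j\omega^j,$$

where $r\in(0,1)$ is chosen so that $\ell(1)=18/\gamma$. Then $c_j\ge0$, $c_0=\gamma^2/9\le1/144$ and $\varphi(1)=0.36$. Also $\varphi'(1)\le0.04\gamma e^{18/\gamma-10}\le0.01d$. Consequently

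$$S:=\sum_{j<d}(d-j)c_j\ge d\varphi(1)-\varphi'(1)\ge0.35d.$$

*2) A Gram matrix.* On the unit circle define

$$f=1-2\,\mathrm{Re}(\omega\varphi),\qquad g=2\,\mathrm{Re}\,\varphi-c_0,\qquad h=(c_0+2i\,\mathrm{Im}\,\varphi)/\gamma.$$

Write $\ell=\ell_1+i\ell_2$. Then $\ell_1\ge10-\log2$, so $\ell_1^2>86$, and $|\ell_2|\le\pi/2$. Since $|\varphi|\le0.36$, we have $f\ge1/4$. Moreover,

$$g=\kappa(2\ell_1^2-2\ell_2^2-100)\ge\tfrac34\kappa\ell_1^2,$$

$$|h|^2=\frac{\kappa}{900}\big(10^4+16\ell_1^2\ell_2^2\big)\le\frac{156}{900}\kappa\ell_1^2\le fg.$$

Thus $f|p|^2+2\,\mathrm{Re}(hp\bar q)+g|q|^2\ge0$ for all polynomials $p,q$. Integration over the circle shows that the block Toeplitz matrix of the Fourier coefficients, which are real, is positive semidefinite. Hence there are vectors $a_1,\dots,a_{d+1},b_1,\dots,b_d\in\mathbb R^{2d+1}$ with

$$\langle a_s,a_t\rangle=\hat f_{t-s},\qquad\langle b_s,b_t\rangle=\hat g_{t-s},\qquad\langle a_s,b_t\rangle=\hat h_{t-s}.$$

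Explicitly, $\|a_s\|=1$, and

$$-\langle a_s,a_{t+1}\rangle=\gamma\langle a_s,b_t\rangle=\langle b_s,b_t\rangle=c_{t-s}\qquad(s\le t\le d).\tag{5}$$

For $s>t$ we have $\gamma\langle a_s,b_t\rangle=-c_{s-t}$.

*3) The sweep.* Let $\bar a=\sum a_t$ and $\bar b=\sum b_t$. Define

$$E_t=\mathrm{span}(a_1,\dots,a_t),\qquad F_t=\mathrm{span}(b_t,\dots,b_d),\qquad\xi_0=-\frac{\bar a+\gamma\bar b}{1+\gamma^2}.$$

Set $\xi_t=\xi_0+\sum_{s\le t}a_s$ and $\zeta_t=\gamma\xi_0+\sum_{s\le t}b_s$. Then $\xi_{d+1}+\gamma\zeta_d=0$, and (5) gives

$$\xi_t+\gamma\zeta_{t-1}=-\sum_{j=t}^d(a_{j+1}+\gamma b_j)\perp E_t,\qquad\zeta_t-\gamma\xi_t=\sum_{j=1}^t(b_j-\gamma a_j)\perp F_t.$$

Therefore $\mathsf X(P_{E_t})$ adds $a_t$ to $\xi$ and lowers $Q$ by $\|a_t\|^2=1$. Likewise, $\mathsf Z(P_{F_t})$ adds $b_t$ to $\zeta$ and raises $Q$ by $c_0$. Since $\mathsf Z(I)w_0=w_0$,

$$Q(N_\infty w_0)=Q(w_0)-(d+1)+dc_0.$$

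Summing the Gram entries gives

$$\|\bar a\|^2=d+1-2S,\qquad\|\bar b\|^2=2S-dc_0,\qquad\gamma\langle\bar a,\bar b\rangle=dc_0-\sum_{j=1}^dc_j.$$

As $d\ge e^{72}$, it follows that

$$\|w_0\|^2=Q(w_0)=\frac{\|\bar a+\gamma\bar b\|^2}{1+\gamma^2}\le d+1-2(1-\gamma^2)S+2dc_0\le0.36d.$$

Hence $\frac43Q(w_0)+Q(N_\infty w_0)\le0.84d-d+d/144\le-d/8$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 1

### A. Proof of Lemma 2

*1) A family of linear instances.* Put $c=\gamma\sqrt{(1-\rho)/\rho}\in(0,1)$. Extend the chains by $E_0=F_{d+1}=\{0\}$ and $E_{d+2}=F_0=\mathbb R^m$. For an integer $L\ge2$, define

$$D_1=\sum_{t=1}^{d+2}L^{-(d+1+t)}(P_{E_t}-P_{E_{t-1}}),\qquad D_2=\sum_{t=0}^dL^{-(d+1-t)}(P_{F_t}-P_{F_{t+1}}).$$

These matrices are positive definite, and $\|D_1\|$, $\|D_2\|$ and $\|D_1D_2^{-1}\|$ are at most $1/L$. For $s\in(0,1]$ let

$$G=\begin{pmatrix}s^2D_1^2&cs^2D_1D_2&0\\cs^2D_2D_1&s^2D_2^2&0\\0&0&1\end{pmatrix},\qquad A=G^{1/2},\quad B=\sqrt\rho A,\quad\Xi=I.$$

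Then $G\succ0$ and $\|G\|=1$. Denote the first two index blocks by $U$ and $V$.

For now, take $y=0$. Let $\psi_1$ and $\psi_2$ be the indicator functions of the vectors supported on $U$ and on $V$, respectively. Use the coordinates

$$\xi=\sqrt{1-\rho}\,sD_1x_U,\qquad\zeta=\sqrt\rho\,sD_2z_V.$$

Summing the geometric series of inner steps shows that a $z$-loop of $p$ steps and an $x$-loop of $q$ steps act as

$$\mathsf Z\big(I-(I-\alpha s^2D_2^2)^p\big)\quad\text{and}\quad\mathsf X\big((1-\rho)[I-(I-\beta s^2D_1^2)^q]\big).\tag{6}$$

The factor $1-\rho$ appears because $u_k$ is frozen during the $x$-loop.

*2) Approximating the sweep.* Put $p^{(t)}=L^{2(d+1-t)+1}$ and $q^{(t)}=L^{2(d+1+t)+1}$. Consider the following sequence of loops:

- Begin with a $z$-loop of $p^{(0)}$ steps.
- For $t=1,\dots,d+1$, perform $R$ $x$-loops of $q^{(t)}$ steps, separated by one-step $z$-loops, and then a $z$-loop of $p^{(t)}$ steps.

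Let $N(s)$ be the product of the corresponding matrices (6). It is continuous on $[0,1]$, with $N(0)=I$.

Take $s=1$ and let $L\to\infty$. A $z$-loop of $p^{(t)}$ steps tends to $\mathsf Z(P_{F_t})$, and a one-step $z$-loop tends to $I$. An $x$-loop of $q^{(t)}$ steps tends to $\mathsf X((1-\rho)P_{E_t})$, whose $R$th power is $\mathsf X((1-\rho^R)P_{E_t})$. Thus $N(1)\to N_R$.

The hypothesis implies $\xi_0\ne0$, so the vectors $w=tw_0+(0,\zeta)$ form a space $\mathcal S$ of dimension $m+1$. On this space $\mathsf Z(I)w=tw_0$, and

$$\mu Q(w)+Q(N_Rw)=t^2\big[\mu Q(w_0)+Q(N_Rw_0)\big]-\mu\|\zeta\|^2.$$

Since $Q(w_0)>0$, this form is negative definite on $\mathcal S$ for $\mu=1$ and for $\mu=4/3$. Fix $L>\sqrt m/c$ so large that the same holds with $N(1)$ in place of $N_R$.

*3) A real eigenvalue.* The matrix of $Q$ is

$$\mathbf Q=\begin{pmatrix}I&\gamma I\\\gamma I&-I\end{pmatrix}.$$

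It has $m$ positive and $m$ negative eigenvalues. We have

$$\mathsf X(H)=I-\mathrm{diag}(H,0)\mathbf Q,\qquad\mathsf Z(H)=I+\mathrm{diag}(0,H)\mathbf Q,$$

so $\mathbf Q\mathsf X(H)$ and $\mathbf Q\mathsf Z(H)$ are symmetric. Let $M(s)$ be the matrix of our sequence of loops followed by its reversal. The symmetry gives

$$\mathbf Q\big(\mu I+M(s)\big)=\mu\mathbf Q+N(s)^\top\mathbf QN(s).\tag{7}$$

By part 2), the symmetric matrix (7) has at least $m+1$ negative eigenvalues at $(\mu,s)=(1,1)$ and at $(4/3,1)$. It is nonsingular with exactly $m$ negative eigenvalues at $(1,0)$, and at $(\mu,1)$ for large $\mu$. By continuity of eigenvalues:

- $M(1)$ has an eigenvalue $-\mu\le-4/3$.
- $M(s)$ has the eigenvalue $-1$ for some $s\in(0,1]$.

Repeat the sequence and its reversal indefinitely, merging adjacent $z$-loops. This is a schedule for Algorithm 1 with period $T_0=2R(d+1)$. Write $M=Z_0M'Z_0$, where $Z_0$ is the first $z$-loop. One period acts as $M'Z_0^2$, which has the same eigenvalues as $M$.

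At $s=1$, start from a real eigenvector for $-\mu$. Here $\mathcal E_k=\frac12\|Ax_k\|^2+\frac12\|Bz_k\|^2$, so $\mathcal E_{jT_0}=\mu^{2j}\mathcal E_0$. This proves statement 2).

*4) Passing to the GMC model.* Take $s$ with eigenvalue $-1$. The linear iteration then has a nonzero orbit that changes sign after $T_0$ iterations. Its $x$-component is not constant. Otherwise that component would vanish, and every $z$-loop would strictly contract $\zeta$.

Keep $A$, and let $\psi_1=\psi_2=\rho\|\cdot\|_1$. Choose $z^*$ supported on $V$ with small positive entries. Let $x^*$ be supported on $U$, with

$$x_U^*=G_{VU}^{-1}(\mathbf 1+G_{VV}z_V^*).$$

This is an invertible affine function of $z^*_V$, so a generic choice makes every entry of $x_U^*$ nonzero.

The vector $G(x^*-z^*)$ equals $\mathbf 1$ on $V$ and vanishes in the last coordinate. As $z^*\to0$, its $U$-block tends to $c^{-1}D_1D_2^{-1}\mathbf 1$, which has norm at most $\sqrt m/(cL)<1$. We take $z^*$ small enough that this block has norm below one. Define $y$ by

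$$A^\top y=Gx^*-\rho G(x^*-z^*)+\rho\,\mathrm{sign}(x^*),\qquad\mathrm{sign}(0)=0.$$

Then $(x^*,z^*)$ is a solution pair. At this pair, the argument of each soft-thresholding operator is strictly above the threshold in modulus on the support, and strictly below it elsewhere. Small deviations of $x$ on $U$ and of $z$ on $V$ therefore obey (6). Adding $\theta$ times the linear orbit to $(x^*,z^*)$ gives a cycle of length $2T_0$ for every small $\theta>0$.

*5) The tolerances.* If the first step of a loop is zero, the loop does nothing. We shorten it to one step and give it the tolerance $\epsilon$.

In every other loop, successive steps are multiplied by $I-\alpha s^2D_2^2$ or by $I-\beta s^2D_1^2$. These matrices have eigenvalues in $(0,1)$, so the step lengths are positive and strictly decreasing. The step lengths are proportional to $\theta$, while the iterates tend to $z^*$ or $x^*$ as $\theta\to0$.

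For small $\theta$, the ratios $\|w^+-w\|/(\|w\|+\delta_i)$ thus decrease strictly within each loop and are at most $\epsilon$. Taking the last ratio as the tolerance of that loop makes (3) generate the schedule. ∎

### B. Proof of Theorem 1

Apply Lemma 1 with $\gamma=\min\{\sqrt\rho,1/4\}$. The matrices $N_R$ and $N_\infty$ are products of $2d+2$ factors of norm at most $2$. Only $d+1$ factors differ, each by at most $2\rho^R$. Since $\|\mathbf Q\|\le2$ and $\|w_0\|^2\le d$,

$$|Q(N_Rw_0)-Q(N_\infty w_0)|\le d(d+1)2^{4d+6}\rho^R.$$

This is below $d/8$ for large $R$, so Lemma 2 applies. If $\rho\le1/16$, then $R=2d$ suffices, and $4R(d+1)\le9e^{36/\sqrt\rho}\le e^{37/\sqrt\rho}$. ∎

## Appendix D: Proof of Theorem 2

*1) A common form for the loops.* By (2), $B\Xi=KA$ for a matrix $K$ with $\|K\|\le\sqrt\rho$. Up to a constant, the loop producing $w_k$ from $w_{k-1}$ has the objective $F_{a_k}$, where $F_a=f-\langle a,C\cdot\rangle$ and the data are as follows.

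| $w_k$ | $C$ | $f$ | input $a_k$ | $P$ |
|---|---|---|---|---|
| $z_k$ | $B$ | $\psi_2+\frac12\lVert B\cdot\rVert^2$ | $KAx_{k-1}$ | $P_1$ |
| $x_k$ | $A$ | $\psi_1+\frac12\lVert y-A\cdot\rVert^2$ | $K^\top(KAx_{k-1}-Bz_k)$ | $P_2$ |

Here $P_1,P_2\succeq0$ are the matrices in (4). Put $b_k=Cw_k$, and let $a^*,b^*$ denote the values at the solution pair. We may assume $f(w_0)<\infty$. This holds on a cycle, and otherwise $\mathcal E_0=\infty$.

An inner step $w\to w^+$ satisfies $P(w-w^+)\in\partial F_a(w^+)$. Since $F_a-\frac12\|C\cdot\|^2$ is convex, every $v$ satisfies

$$\tfrac12\|C(v-w^+)\|^2\le F_a(v)-F_a(w^+)+\|w^+-w\|_P\|v-w^+\|_P.\tag{8}$$

Let $\ell_1,\dots,\ell_p$ be the $P$-lengths of the steps in loop $k$. Monotonicity of $\partial F_a$ gives $\ell_{j+1}^2\le\ell_j\ell_{j+1}$, so the lengths are nonincreasing. Put $r_k=\ell_p$ and $e_k=F_{a_k}(w_{k-1})-F_{a_k}(w_k)$. By the subgradient inequality, step $j$ lowers the objective by at least $\ell_j^2$. Hence

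$$e_k\ge\sum_j\ell_j^2\ge r_k\|w_k-w_{k-1}\|_P.\tag{9}$$

For any $a$ and $s\le t$, telescoping gives

$$F_a(w_s)-F_a(w_t)=\sum_{k=s+1}^te_k-\sum_{k=s+1}^t\langle a_k-a,b_k-b_{k-1}\rangle.\tag{10}$$

*2) A bound that does not depend on the schedule.* Choose any vector $a_0$. Put $\Delta=F_{a_0}(w_0)-F_{a_0}(w_T)$ and $V=V_{[0,T]}$. By (10) and Fact 1,

$$0\le\sum_{k=1}^Te_k\le\Delta+\Lambda V(a)V(b).\tag{11}$$

Given $s<t$, choose $u\in\{s+1,\dots,t\}$ with the smallest $r_u$. By (9),

$$r_u\|w_s-w_u\|_P\le\sum_{k=s+1}^ue_k,\qquad r_u\|w_t-w_u\|_P\le\sum_{k=u+1}^te_k.$$

Apply (8) to the last step of loop $u$, with $v=w_s$ and with $v=w_t$. Using (10) with $a=a_u$ and Fact 1, we obtain

$$\tfrac12\|b_s-b_u\|^2\le2\sum_{k=s+1}^ue_k+\Omega(s,u),\qquad\tfrac12\|b_t-b_u\|^2\le\Omega(u,t).$$

Therefore

$$\tfrac14\|b_t-b_s\|^2\le2\sum_{k=s+1}^te_k+\Omega(s,t).$$

Summing over a partition and using (11) yields

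$$V(b)^2\le8\Delta+12\Lambda V(a)V(b).\tag{12}$$

*3) No short cycles.* Let $W$ be the larger of the 2-variations of $(Ax_k)_{k=0}^T$ and $(Bz_k)_{k=0}^T$. On a cycle, $\Delta=0$ for both loops. Take $a_0=a_1$. The table shows that both inputs satisfy $V(a)\le2\sqrt\rho W$. Thus (12) gives

$$W\le24\Lambda\sqrt\rho\,W\le W/2,$$

so $W=0$. By (11) and (9), every $r_k$ vanishes, and hence $0\in\partial F_{a_k}(w_k)$ for both loops. As $Ax_k$ is constant, every $(x_k,z_k)$ is a solution pair. This contradicts the definition of a cycle.

*4) The error bound.* Now take $a_0=a^*$, so that $\Delta\le\mathcal E_0$ for both loops. Put $h=\sqrt{2\mathcal E_0}$. Both $\|A(x_0-x^*)\|$ and $\|B(z_0-z^*)\|$ are at most $h$. Hence both inputs satisfy $V(a)\le2\sqrt\rho(W+h)$.

From (12) we get $W\le2h+(W+h)/2$, that is, $W+h\le6h$. By (11), each of the two terms of the error increases by

$$-\Delta\le2\Lambda\sqrt\rho\,(6h)^2\le3\mathcal E_0.$$

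Thus $\mathcal E_T\le7\mathcal E_0$. ∎

## Appendix E: Proof of Theorem 3

Choose an integer $p$ with $2\pi/\beta<p<2/\epsilon_1$. This is possible because $2/\epsilon_1\ge10/\beta$ and $\beta<2$. For a large integer $T$ and $t\in[0,p/2]$, put $\omega=2\pi/(T+t)$. Asymptotic statements refer to $T\to\infty$ and are uniform in $t$.

*1) The model.* Let $A=1$, $\psi_1=0$, $c=(1-2\omega^{5/2})^{1/2}$ and

$$B=\mathrm{diag}\big(\omega/\sqrt{\alpha\beta},\ \sqrt{\omega/\alpha},\ 1\big),\qquad\Xi=B^{-1}(c,\ \omega^{5/4},\ 0)^\top.$$

Then $\|B\|=1$, and (2) holds with $\rho=1-\omega^{5/2}$. Let $\psi_2(z)=\langle g,z\rangle$ when the third coordinate of $z$ vanishes, and $+\infty$ otherwise. Any $x^*\in\mathbb R$ and $z^*\in\mathbb R^2\times\{0\}$ become a solution pair if we set

$$g=B^\top B(\Xi x^*-z^*),\qquad y=x^*-\Xi^\top g.$$

For a scale $\theta>0$, write

$$x-x^*=\theta\xi,\qquad z-z^*=\theta\big(\sqrt{\alpha/\beta}\,v,\ \sqrt\alpha\,\omega^{3/4}r,\ 0\big).$$

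A single $z$-step is

$$v\leftarrow(1-\omega^2/\beta)v+\omega c\,\xi,\qquad r\leftarrow r+\omega(\xi-r).$$

A one-step $x$-loop is

$$\xi\leftarrow\xi-\omega c\,v-\beta\omega^{5/2}(\xi+r).$$

*2) A periodic orbit.* Use the schedule of period $T$ with $p_0=p+1$ and all other counts equal to one. Let $M$ be its period matrix in the variables $(\xi,v,r)$.

Each step is $I+O(\omega)$, and there are $O(1/\omega)$ steps. Replacing $c$ by one and dropping the term $\beta\omega^{5/2}(\xi+r)$ therefore changes $M$ by $O(\omega^{3/2})$. After this change, an ordinary iteration acts on $(\xi,v)$ as

$$S=\begin{pmatrix}1-\omega^2&-\omega(1-\kappa)\\\omega&1-\kappa\end{pmatrix},\qquad\kappa=\omega^2/\beta.$$

From its trace and determinant, $S=\sqrt{1-\kappa}\,(\cos\phi\,I+\sin\phi\,R_\omega)$, where

$$\phi=\omega+O(\omega^3),\qquad R_\omega^2=-I,\qquad R_\omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\omega).$$

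Put $D=\pi/\beta$. Then $T\phi=2\pi-t\omega+O(\omega^2)$ and $(1-\kappa)^{T/2}=1-D\omega+O(\omega^2)$. Including the $p$ extra $z$-steps, the first two rows of $M-I$ are

$$\omega\begin{pmatrix}-D&t&0\\p-t&-D&0\end{pmatrix}+O(\omega^{3/2}).\tag{13}$$

The third row is bounded, and its last entry tends to $e^{-2\pi}-1$. Hence

$$\omega^{-2}\det(M-I)\to(e^{-2\pi}-1)\big(D^2-t(p-t)\big).$$

The limit has opposite signs at $t=0$ and $t=p/2$. For every large $T$, some $t$ therefore gives a nonzero fixed vector of $M$.

By the third row, we can normalize this vector so that $\xi^2+v^2=1$, with $r$ bounded. Pass to a subsequence along which the vector and $t$ converge, and write the limit of $(\xi,v)$ as $(\cos s_0,\sin s_0)$. The second row of (13) shows that $\cos s_0\ne0$.

Apart from the $p$ extra steps, the iteration is an Euler scheme for $\dot\xi=-v$, $\dot v=\xi$, $\dot r=\xi-r$. Over one period the orbits thus converge uniformly to the periodic solution

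$$(\xi,v,r)=\big(\cos s,\ \sin s,\ \tfrac12(\cos s+\sin s)\big).\tag{14}$$

In particular, $x_k$ is not constant. Note that in (14) the pair $(v,r)$ determines $s$ modulo $2\pi$.

*3) The test generates this schedule.* List all inner $z$-iterates consecutively as $z^{(j)}$, $j\in\mathbb Z$, with period $T+p$. Let the long loop start at $z^{(1)}$. Within a period, we need (3) to fail on the step leaving $z^{(j)}$ exactly for $j=1,\dots,p$.

Since $p<2/\epsilon_1$, the equation $h=\epsilon_1(hp/2+\delta_1)$ has a solution $h>0$, independent of $T$. Choose $\theta$ so that $\theta\omega\sqrt{\alpha/\beta}\,|\cos s_0|=h$. Then choose $z^*$ so that $z^{(1)}+z^{(p)}=0$. For each fixed $j$,

$$\|z^{(j+1)}-z^{(j)}\|\to h,\qquad\|z^{(j)}\|\to h\,\big|j-\tfrac{p+1}2\big|.$$

The second limit is at most $h(p-1)/2$ for $1\le j\le p$, and at least $h(p+1)/2$ otherwise. By the choice of $h$, the test behaves as required on any fixed bounded range of $j$, once $T$ is large.

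It remains to exclude failures elsewhere in $|j|\le(T+p)/2$. All steps have length $O(\theta\omega)=O(1)$, so a failure forces $\|z^{(j)}\|=O(1)$. Then $v$ and $r$ differ from their values at $j=1$ by $O(\omega)$ and $O(\omega^{1/4})$, respectively. By (14), this implies $j\omega\to0$. In that range the increments of $v$ are $(1+o(1))\omega\cos s_0$, so $j=O(1)$. This case has already been treated.

Finally, choose $x^*$ so large that every $x$-loop passes (3) at its first step. ∎

## Appendix F: Proof of Theorem 4

We use the notation of Appendix D, now with $P\succ0$. We have

$$F_{a^*}(w)\ge F_{a^*}(w^*)+\tfrac12\|C(w-w^*)\|^2,$$

so every $F_a$ is bounded below. After its first step a loop has a finite objective value, and each later nonfinal step lowers it by more than $\eta^2$. Hence every loop terminates.

*1) An inequality for increments.* Let $k\ge2$, and write $\Delta a_k=a_k-a_{k-1}$ and $\Delta b_k=b_k-b_{k-1}$. Apply (8) to the last step of loop $k-1$ with $v=w_k$. By (9) and (10),

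$$\tfrac12\|\Delta b_k\|^2-\langle\Delta a_k,\Delta b_k\rangle\le\sum_j\ell_j(r_{k-1}-\ell_j).$$

Every nonfinal step has $\ell_j>\eta\ge r_{k-1}$ and contributes a negative term. The final term is at most $\frac12(r_{k-1}^2-r_k^2)$. Hence

$$\|\Delta b_k\|^2-2\langle\Delta a_k,\Delta b_k\rangle\le r_{k-1}^2-r_k^2.\tag{15}$$

Put $s_k=KA(x_k-x_{k-1})$ and $t_k=B(z_k-z_{k-1})$. Let $W_k$ be $\|s_k\|^2$ plus the sum of $r_k^2$ over the two loops. Adding (15) for both loops and completing a square gives

$$W_k+\|t_k-s_{k-1}+s_k\|^2+(1-2\rho)\|A(x_k-x_{k-1})\|^2\le W_{k-1}.\tag{16}$$

Thus $W_k$ is nonincreasing, and $\Delta a_k$ and $\Delta b_k$ are square summable for both loops.

*2) The loops eventually have one step.* The first $T$ terms of a square summable sequence have norms summing to $o(\sqrt T)$. Hence (9) and (10), with $a=a^*$, give

$$\sum_{k=2}^Tr_k^2\le O(1)+\max_{2\le k\le T}\|a_k-a^*\|\sum_{k=2}^T\|\Delta b_k\|=o(T).$$

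It follows that $\sum_{k\le T}W_k=o(T)$, and monotonicity gives $W_k\to0$.

Inequality (15) also holds for loop $k$ truncated after its first step. It then yields $\ell_1^2\le r_{k-1}^2+\|\Delta a_k\|^2\to0$. So all but finitely many loops consist of one step.

*3) Convergence.* For a one-step loop, monotonicity of $\partial(f-\frac12\|C\cdot\|^2)$ between $w_k$ and $w^*$ gives

$$\|b_k-b^*\|^2-2\langle a_k-a^*,b_k-b^*\rangle\le\|w_{k-1}-w^*\|_P^2-\|w_k-w^*\|_P^2.$$

This has the form of (15). The calculation leading to (16) shows that, for every solution pair,

$$\|z_k-z^*\|_{P_1}^2+\|x_k-x^*\|_{P_2}^2+\|KA(x_k-x^*)\|^2\tag{17}$$

is eventually nonincreasing. The iterates are therefore bounded.

Since $r_k\to0$, every cluster point is a fixed point of the continuous one-step iteration, and hence a solution pair. For such a pair, (17) tends to zero along a subsequence, and so along the whole sequence. ∎
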